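# Separating Data Examples by Guarded Formulas Is Undecidable: The Case of a Hidden Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong separability of labeled data examples over a restricted signature is known to be decidable in the guarded fragment GF and the guarded negation fragment GNF when ontologies contain no constants. We show that a single constant, used by the ontology but unavailable for separation, makes both problems undecidable. This holds for a fixed ontology and signature. For separation in GNF or the unary negation fragment UNF, an $\mathcal{ALCO}$-ontology suffices. The reduction also shows that, with non-shared constants, the existence of Craig interpolants and of explicit definitions is undecidable in GF, UNF, GNF, and their fixpoint extensions. Separating formulas with three variables are enough for these results. For GNF-ontologies with constants, we prove that strong separability of individuals by $\mathcal{ALC}$- or $\mathcal{ALCI}$-concepts, or by two-variable formulas of GF or UNF, is decidable.

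## 1 Introduction

Concept learning, query by example, and the generation of referring expressions all ask for a formula that distinguishes positive from negative examples in a knowledge base (KB). Usually the formula should mention only selected relations. It should also avoid naming individuals, since it is meant to generalize and since names may be confidential. The ontology in the KB, however, may well name individuals.

Jung, Lutz, Pulcini, and Wolter [13] formalize this task as separability with a signature. A formula separates *strongly* if the KB entails it at the positive examples and entails its negation at the negative ones. They show that strong separability is 3ExpTime-complete in the guarded fragment GF and 2ExpTime-complete in the guarded negation fragment GNF, although weak separability is undecidable in both. Their upper bounds reduce strong separability to the existence of a Craig interpolant. That problem is decidable for GF [15] and amounts to validity for GNF [4].

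The GF- and GNF-ontologies in [13] contain no constants, and the authors point out that interpolation for GNF may need non-shared constants. There is some reason to expect this restriction to be inessential. Constants do not affect the decidability of GF and GNF [10, 5]. Moreover, for description logics (DLs) with nominals, up to $\mathcal{ALCIO}$, strong separability is decidable both by concepts of the same DL and by arbitrary formulas of first-order logic (FO) [14, 3].

We show that the restriction is essential. We construct one $\mathcal{ALCO}$-ontology with one nominal for which strong separability by GNF-formulas is undecidable, with only the database and two examples as input. Adding guarded rules for one ternary relation gives the same result for GF. The reduction covers a whole interval of separation languages. Its positive instances are separated by formulas with three variables and no nested negation. Its negative instances cannot be separated even in infinitary clique-guarded negation logic. The interval includes the unary negation fragment UNF, the loosely guarded fragment, and the fixpoint extensions of GF, UNF, and GNF. Yet a single FO-formula separates all instances.

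We then derive that interpolant existence is undecidable in these logics if an interpolant may use only shared relation symbols and shared constants. This holds for valid implications with a fixed conclusion and one non-shared constant on each side. The existence of explicit definitions is undecidable as well.

Finally, we show that three variables are needed. For GNF-ontologies with any number of constants, strong separability of individuals is decidable if the separation language is $\mathcal{ALC}$, $\mathcal{ALCI}$, or the two-variable fragment of GF or UNF. Thus, as the separation language grows from concepts through guarded formulas to FO, the problem is first decidable, then undecidable, and then decidable again.

The closest earlier result is due to Wolter and Zakharyaschev [17]. They prove interpolant existence undecidable for two-variable logic with two equivalence relations, and for its guarded fragment with constants. Kuijer et al. [16] obtain undecidable separation problems from counting quantifiers. We use neither built-in relations nor counting. It was known that GNF fails to have interpolation over constants [4], and that no decidable extension of GF with natural closure properties has it [8]. These results do not settle the decision problem: $\mathcal{ALCO}$ also lacks interpolation, but its interpolant existence problem is decidable [3]. The undecidability result for hybrid logic in [12] concerns a different problem, the existence of uniform interpolants.

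Like the lower bounds in [13, 17], our reduction uses indistinguishability to copy information. Its use of a nominal as a common neighbor is a form of the spy point technique [2]. The main new ingredient is a model construction in which a constant supports unboundedly many computation steps without being detectable by guarded negation.

## 2 Preliminaries

Formulas may contain relation symbols, equality, and constants. We do not make the unique name assumption. A *signature* $\Sigma$ is a finite set of relation symbols. For a language $\mathcal L$, we write $\mathcal L(\Sigma)$ for its **constant-free** formulas over $\Sigma$. A *KB* $\mathcal K=(\mathcal O,\mathcal D)$ consists of a finite set $\mathcal O$ of sentences, the *ontology*, and a finite set $\mathcal D$ of ground atoms, the *database*.

We use the following fragments of FO. Guards need not cover constants.

- In GF [1, 10], Boolean connectives are unrestricted. Quantification has the form $\exists\vec y(\alpha\wedge\varphi)$ or $\forall\vec y(\alpha\to\varphi)$, where $\alpha$ is an atom or equality that contains $\vec y$ and all free variables of $\varphi$.
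- The loosely guarded fragment LGF [7] also allows $\alpha$ to be a conjunction of atoms, provided that each quantified variable occurs with each other variable of $\alpha$ in some conjunct.
- GNF [6] is generated from atoms and equalities by $\wedge$, $\vee$, $\exists$, and $\alpha\wedge\neg\varphi$, where the atom or equality $\alpha$ contains all free variables of $\varphi$.
- UNF [9] has $\wedge$, $\vee$, $\exists$, and negation of formulas with at most one free variable.

A superscript $k$ denotes the restriction to $k$ variables. Formulas of GF and UNF with at most one free variable translate effectively into GNF. Satisfiability of GNF with constants is decidable [6, 5].

We use standard DL notation. $\mathcal{ALCI}$ extends $\mathcal{ALC}$ with inverse roles, and $\mathcal{ALCO}$ extends it with nominals. Nominals occur below only in concepts $\exists R.\{c\}$, which translate to $R(x,c)$. Our concept inclusions (CIs) can therefore be written in both GF$^2$ and UNF$^2$.

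Two distinct elements of a $\Sigma$-structure are *adjacent* if they occur together in a true $\Sigma$-atom. A *clique* is a possibly empty set of pairwise adjacent elements. The logic $\mathrm{CGN}_\infty(\Sigma)$ is generated from atoms and equalities by

- existential quantification;
- conjunctions and disjunctions of arbitrary sets of formulas with finitely many free variables in total;
- $\gamma\wedge\neg\varphi$, provided that in every $\Sigma$-structure $\gamma$ implies that the values of the free variables of $\varphi$ form a clique.

Write $\mathcal L\le\mathrm{CGN}_\infty$ if, for all $\Sigma$, every $\mathcal L(\Sigma)$-formula with at most one free variable is equivalent on countable structures to a $\mathrm{CGN}_\infty(\Sigma)$-formula. This holds for GF, LGF, UNF, and GNF, since in such formulas negation only needs to be evaluated on cliques. It also holds for the usual fixpoint extensions of GF, UNF, and GNF, by unfolding fixpoints into their countable stages.

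The next lemma adapts the invariance of GNF under strong guarded negation bisimulations [4].

**Lemma 1.** *Let $\mathcal H$ be a set of homomorphisms between $\Sigma$-structures. Suppose that for every $h:\mathfrak A\to\mathfrak B$ in $\mathcal H$ and every clique $X$ of $\mathfrak A$, some $g:\mathfrak B\to\mathfrak A$ in $\mathcal H$ satisfies $g(h(x))=x$ for all $x\in X$. Then, for all $h\in\mathcal H$ and all $e$ in its domain, $e$ and $h(e)$ satisfy the same $\mathrm{CGN}_\infty(\Sigma)$-formulas with at most one free variable.*

*Proof.* We show by induction that all members of $\mathcal H$ preserve all formulas. Only negation needs an argument. Suppose $\gamma\wedge\neg\varphi$ holds at $\vec e$. Then $\gamma$ holds at $h(\vec e)$. Choose $g$ for the clique formed by the values of the free variables of $\varphi$. If $\varphi$ held at $h(\vec e)$, applying $g$ would show that it holds at $\vec e$. So $\gamma\wedge\neg\varphi$ is preserved. The lemma follows by choosing $g$ for the clique $\{e\}$. ∎

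## 3 Strong Separability with Hidden Constants

We use the definition from [13], with individuals as examples and with constants allowed in ontologies.

**Definition 1.** A *labeled KB* is a triple $(\mathcal K,P,N)$, where $P$ and $N$ are non-empty sets of constants from the database of $\mathcal K$. A formula $\theta(x)$ *strongly separates* it if $\mathcal K\models\theta(a)$ for all $a\in P$ and $\mathcal K\models\neg\theta(b)$ for all $b\in N$. It is *strongly $\mathcal L_S(\Sigma)$-separable* if some $\theta\in\mathcal L_S(\Sigma)$ strongly separates it.

An ontology language $\mathcal L$ and a separation language $\mathcal L_S$ determine the following problem.

> PROBLEM: strong $(\mathcal L,\mathcal L_S)$-separability with hidden constants
>
> INPUT: a labeled KB whose ontology is in $\mathcal L$ and may use constants, and a signature $\Sigma$
>
> QUESTION: Is the labeled KB strongly $\mathcal L_S(\Sigma)$-separable?

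For $\mathcal L=\mathrm{GNF}$ and $\mathcal L_S=\mathrm{FO}$, the argument of [13, 14] still gives decidability. Take two copies of $\mathcal K$ that share only the symbols of $\Sigma$, and identify $a$ in the first with $b$ in the second. By Craig's theorem, $a$ and $b$ are strongly separable iff the resulting KB is unsatisfiable. If the ontology has no constants, a separating formula can then be found in GNF. One nominal changes this.

*Example 1.* Let $\Sigma=\{R,S\}$, $\mathcal D=\{A(a),B(b)\}$, and
$$\mathcal O=\{A\sqsubseteq\exists R.\forall S.X\sqcap\exists R.\forall S.\neg X,\quad B\sqsubseteq\forall R.\exists S.\{c\}\}.$$
The FO-formula saying that $x$ has two $R$-successors without a common $S$-successor strongly separates $a$ from $b$. Now take the model that consists of two $RS$-paths meeting only in their starting point $a$, and a disjoint $RS$-path from $b$ to $c$. Its $\Sigma$-reduct retracts onto each of the three paths. Lemma 1 therefore applies to the set of all its $\Sigma$-endomorphisms, and no $\mathrm{GNF}(\Sigma)$-formula distinguishes $a$ from $b$.

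## 4 Strong Separability: Undecidable Cases

Our main result is the following.

**Theorem 1.** *There are an $\mathcal{ALCO}$-ontology $\mathcal O$ with one nominal, a set $\Sigma$ of role names, a $\mathrm{GF}^2$-ontology $\mathcal O^+$ with one constant, and an extension $\Sigma^+$ of $\Sigma$ by one ternary symbol, such that the following hold for every $\mathcal L_S\le\mathrm{CGN}_\infty$.*

1. *If $\mathcal L_S$ contains $\mathrm{UNF}^3\cap\mathrm{LGF}$, then it is undecidable, given $\mathcal D,a,b$, whether $((\mathcal O,\mathcal D),\{a\},\{b\})$ is strongly $\mathcal L_S(\Sigma)$-separable.*
2. *If $\mathcal L_S$ contains $\mathrm{UNF}^3\cap\mathrm{GF}$, then the same holds for $\mathcal O^+$ and $\Sigma^+$.*

*Both statements remain true for inputs that are satisfiable and strongly separated by one fixed $\mathrm{FO}(\Sigma)$-formula.*

Fix a deterministic Turing machine with one two-way infinite tape and an undecidable halting problem. Let $\Gamma$ consist of its tape symbols, including the blank $\Box$, and the pairs of a state and a tape symbol. A pair is *halting* if its state is the halting state, which we assume is not initial. Let $F:\Gamma^3\to\Gamma$ give the next content of a cell from the contents of its left neighbor, itself, and its right neighbor.

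For an initial configuration $u=u_0\cdots u_{k-1}$, define infinite words $s_n$ by
$$s_0=u\Box^\omega,\qquad s_{n+1}(j)=F\bigl(s_n(j-2),s_n(j-1),s_n(j)\bigr),$$
where $s_n(-2)=s_n(-1)=\Box$. Then $s_n$ is the $n$th configuration shifted $n$ cells to the right. The machine halts on $u$ iff some $s_n$ contains a halting symbol.

The signature $\Sigma$ consists of the roles $\mathsf{next}$, $\mathsf{stamp}$, $\mathsf{track}$, $\mathsf{probe}$, $\mathsf{hub}$, and $\mathsf{sym}^i_\gamma$ for $i\in\{0,1\}$ and $\gamma\in\Gamma$. Superscripts of role and concept names are always read modulo 2.

The idea is as follows. A *tape* is a $\mathsf{next}$-path. It can hold many words, one on each *track* $z$, spelled out by the $\mathsf{sym}$-edges from its cells to $z$. Once a configuration has been written on the track $c$, the ontology gives the tape a *stamp* and the stamp a *probe*. Any tape with that stamp which shares a *hub* with the probe is then read, and the next configuration is written on its track $c$.

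The ontology does not force such a tape to exist. Around the negative example, however, all tapes and probes share a hub. If the examples are indistinguishable, then near the positive example there must also be a copy of the written tape that shares a hub with the probe. This copy sets off the next step.

The ontology $\mathcal O$ consists of the following CIs, for $i\in\{0,1\}$ and $\alpha,\beta,\gamma\in\Gamma$.

$$\begin{array}{ll}
(1)& \mathsf{Write}^i_\gamma\sqsubseteq\exists\mathsf{sym}^i_\gamma.\{c\}\\[2pt]
(2)& \mathsf{Blank}\sqsubseteq\mathsf{Write}^0_\Box\sqcap\exists\mathsf{next}.\mathsf{Blank}\\[2pt]
(3)& \mathsf{Ready}^i\sqsubseteq\exists\mathsf{stamp}.(\exists\mathsf{track}.\{c\}\sqcap\exists\mathsf{probe}.\mathsf{Probe}^i)\\[2pt]
(4)& \mathsf{Probe}^i\sqsubseteq\forall\mathsf{hub}.\mathsf{Hub}^i,\qquad \exists\mathsf{probe}.\mathsf{Probe}^i\sqsubseteq\forall\mathsf{track}.\mathsf{Track}^i\\[2pt]
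(5)& \exists\mathsf{stamp}.\exists\mathsf{probe}.\mathsf{Probe}^i\sqcap\exists\mathsf{hub}.\mathsf{Hub}^i\sqsubseteq\mathsf{Read}^i_{\Box\Box}\sqcap\mathsf{Ready}^{i+1}\\[2pt]
(6)& \mathsf{Read}^i_{\alpha\beta}\sqcap\exists\mathsf{sym}^i_\gamma.\mathsf{Track}^i\sqsubseteq\mathsf{Write}^{i+1}_{F(\alpha,\beta,\gamma)}\sqcap\forall\mathsf{next}.\mathsf{Read}^i_{\beta\gamma}\\[2pt]
(7)& \mathsf{Ready}^0\sqcap\mathsf{Ready}^1\sqsubseteq\bot,\qquad \mathsf{Write}^i_\gamma\sqsubseteq\bot\ \text{ if $\gamma$ is halting}\\[2pt]
(8)& \mathsf{Neg}\sqsubseteq\exists\mathsf{hub}.\{c\}\sqcap\forall\mathsf{stamp}.\mathsf{Neg}\sqcap\forall\mathsf{probe}.\mathsf{Neg},\\
& \exists\mathsf{stamp}.\mathsf{Neg}\sqsubseteq\mathsf{Neg},\qquad\exists\mathsf{probe}.\mathsf{Neg}\sqsubseteq\mathsf{Neg}.
\end{array}$$

Let $\Sigma^+=\Sigma\cup\{\mathsf{tri}\}$. The ontology $\mathcal O^+$ adds, for all $R_1,R_2,R_3\in\Sigma$, the sentence
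$$\forall xy\,\bigl(R_1(x,y)\to(R_2(x,c)\wedge R_3(y,c)\to\mathsf{tri}(x,y,c))\bigr).\tag{9}$$
The positive example is $a=a_0$, the negative example is $b$, and the database is
$$\mathcal D_u=\{\mathsf{Ready}^0(a_0),\mathsf{Blank}(a_k),\mathsf{Neg}(b)\}\cup\{\mathsf{Write}^0_{u_j}(a_j),\mathsf{next}(a_j,a_{j+1})\mid j<k\}.$$

We begin with the last sentence of the theorem.

**Lemma 2.** *The KBs $(\mathcal O,\mathcal D_u)$ and $(\mathcal O^+,\mathcal D_u)$ are satisfiable. In both, $a$ is strongly separated from $b$ by*
$$\theta_*(x)=\exists vw\,\bigl(\mathsf{stamp}(x,v)\wedge\mathsf{probe}(v,w)\wedge\neg\exists y\,(\mathsf{hub}(x,y)\wedge\mathsf{hub}(w,y))\bigr).$$

*Proof.* For a model, extend $\mathcal D_u$ by new elements $c,v,w$ and the atoms $\mathsf{next}(a_k,a_k)$, $\mathsf{Write}^0_\Box(a_k)$, $\mathsf{stamp}(a,v)$, $\mathsf{track}(v,c)$, $\mathsf{probe}(v,w)$, $\mathsf{Probe}^0(w)$, $\mathsf{Track}^0(c)$, and $\mathsf{hub}(b,c)$. Then add the atoms required by (1) and (9).

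In any model, let $v,w$ be the witnesses for (3) at $a$. A common hub of $a$ and $w$ would yield $\mathsf{Ready}^1(a)$ by (4) and (5), contradicting (7). So $\theta_*(a)$ holds. By (8), $\theta_*$ fails at every instance of $\mathsf{Neg}$, with $c$ as the common hub. ∎

**Lemma 3.** *Suppose the machine halts on $u$. Then a formula of $(\mathrm{UNF}^3\cap\mathrm{LGF})(\Sigma)$ strongly separates $a$ from $b$ in $(\mathcal O,\mathcal D_u)$, and a formula of $(\mathrm{UNF}^3\cap\mathrm{GF})(\Sigma^+)$ does so in $(\mathcal O^+,\mathcal D_u)$.*

*Proof.* Let $s_m(\ell)$ be halting, so $m\ge1$. We give the formulas for $\mathcal O^+$. Those for $\mathcal O$ are obtained by deleting the $\mathsf{tri}$-atoms. For $n<m$ and $j<\ell$, put

$$\begin{aligned}
\tau_{n,\ell}(x,z)&=\mathsf{sym}^n_{s_n(\ell)}(x,z),\\
\tau_{n,j}(x,z)&=\mathsf{sym}^n_{s_n(j)}(x,z)\wedge\exists x'\bigl(\mathsf{tri}(x,x',z)\wedge\mathsf{next}(x,x')\wedge\tau_{n,j+1}(x',z)\bigr),\\
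\rho_n(x,v)&=\mathsf{stamp}(x,v)\wedge\exists z\bigl(\mathsf{tri}(x,v,z)\wedge\mathsf{track}(v,z)\wedge\tau_{n,0}(x,z)\bigr),\\
p_n(w)&=\exists v\bigl(\mathsf{probe}(v,w)\wedge\exists x\,\rho_n(x,v)\bigr),\\
q_n(w)&=\exists v\bigl(\mathsf{probe}(v,w)\wedge\exists y\,(\mathsf{tri}(v,w,y)\wedge\mathsf{hub}(v,y)\wedge\mathsf{hub}(w,y)\\
&\hspace{32mm}\wedge\exists x\,(\mathsf{tri}(x,v,y)\wedge\mathsf{hub}(x,y)\wedge\rho_n(x,v)))\bigr).
\end{aligned}$$

Thus $p_n(w)$ says that a stamp of $w$ has a tape holding $s_n(0)\cdots s_n(\ell)$. The formula $q_n(w)$ also requires a common hub. Using DL notation for formulas with one free variable, let
$$\theta_n=\exists\mathsf{stamp}.\exists\mathsf{probe}.\bigl((p_n\wedge\neg q_n)\vee\exists\mathsf{probe}^-.\exists\mathsf{stamp}^-.\theta_{n+1}\bigr),$$
where the second disjunct is omitted for $n=m-1$. Negation is unary and not nested. Every subformula has at most three free variables, so three variables suffice. All quantifiers are guarded, and they are still loosely guarded after the $\mathsf{tri}$-atoms are deleted.

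We first show that every $\theta_n$ fails at every instance of $\mathsf{Neg}$. By (8), $\mathsf{Neg}$ propagates along $\mathsf{stamp}$ and $\mathsf{probe}$ in both directions. So it suffices to show that $p_n(w)$ implies $q_n(w)$ whenever $\mathsf{Neg}(w)$ holds. The witnesses $v,x$ for $p_n(w)$ satisfy $\mathsf{Neg}$. Hence $c$ is a hub of $v$, $w$, and $x$, and we can take $y=c$. The $\mathsf{tri}$-atoms follow from (9).

For the positive example, fix a model. Call an element $x_0$ *$n$-ready* if it satisfies $\mathsf{Ready}^n$ and starts a $\mathsf{next}$-path $x_0,\dots,x_\ell$ with $\mathsf{Write}^n_{s_n(j)}(x_j)$ for all $j\le\ell$. By the database and (2), $a$ is $0$-ready. By (7), no element is $m$-ready. We show by downward induction on $n<m$ that every $n$-ready $x_0$ satisfies $\theta_n$.

Let $v,w$ be the witnesses for (3) at $x_0$. By (1) and (9), $p_n(w)$ holds, with $z=c$. If $q_n(w)$ fails, we are done. Otherwise, let $v'$, $y$, $z$, and $x'_0,\dots,x'_\ell$ witness $q_n(w)$. By (4), we have $\mathsf{Hub}^n(y)$ and $\mathsf{Track}^n(z)$. By (5), $x'_0$ satisfies $\mathsf{Read}^n_{\Box\Box}$ and $\mathsf{Ready}^{n+1}$. Induction on $j$ with (6) shows that $x'_j$ satisfies
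$$\mathsf{Read}^n_{s_n(j-2)\,s_n(j-1)}\quad\text{and}\quad\mathsf{Write}^{n+1}_{s_{n+1}(j)}.$$
So $x'_0$ is $(n+1)$-ready. It follows that $n+1<m$ and that $x'_0$ satisfies $\theta_{n+1}$. The path $x_0,v,w,v',x'_0$ witnesses $\theta_n(x_0)$.

Hence $\theta_0$ strongly separates $a$ from $b$. ∎

For the converse, we construct a single model in which $a$ and $b$ are indistinguishable. We first describe the arrangement of tapes, stamps, and tracks, treating each tape as one object.

**Definition 2.** A *skeleton* is a countable undirected graph whose vertices are partitioned into *tapes*, *stamps*, and *tracks*, with no edge inside a part. Every stamp $v$ has a *time* $t(v)\in\mathbb N$, and every edge between a tape $r$ and a track $z$ has a time $t(r,z)\in\mathbb N$. Whenever a tape $r$, a stamp $v$, and a track $z$ form a triangle, we require
$$t(r,z)\in\{t(v),\,t(v)+1\}.\tag{$\triangle$}$$

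If two skeletons are glued along a common induced subskeleton without adding edges, every triangle lies in one of them. The result is therefore a skeleton. So the finite skeletons form a hereditary class with amalgamation and joint embedding, and it has countably many isomorphism types. By Fraïssé's theorem [11, Section 7.1], there is a skeleton $U$ such that

- every skeleton embeds into $U$, and
- every isomorphism between finite induced subskeletons of $U$ extends to an automorphism of $U$.

A *cover* of a skeleton $S$ is a countable family $\mathcal U$ of induced subskeletons isomorphic to $U$ such that every clique of $S$ lies in a member of $\mathcal U$. The $\Sigma$-structure $[S,\mathcal U]$ is built in two steps.

1. Take the stamps and tracks of $S$, and *cells* $(r,j)$ for each tape $r$ and each $j\in\mathbb N$. Add the atoms
   - $\mathsf{next}((r,j),(r,j+1))$ for all $r$ and $j$;
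   - $\mathsf{stamp}((r,0),v)$ for each edge between a tape $r$ and a stamp $v$;
   - $\mathsf{track}(v,z)$ for each edge between a stamp $v$ and a track $z$;
   - $\mathsf{sym}^n_{s_n(j)}((r,j),z)$ for all $j$ and each edge with $t(r,z)=n$.
2. For each $U'\in\mathcal U$, give every stamp $v$ of $U'$ a new *probe* $w$ with $\mathsf{probe}(v,w)$. Add one new *hub* for $U'$, with incoming $\mathsf{hub}$-edges from these probes, from the stamps of $U'$, and from the cells $(r,0)$ with $r\in U'$.

We label each element with its kind, each cell with its position $j$, each stamp and its probes with the time of the stamp, and each $\mathsf{sym}$-edge with its time $n$. A *morphism* is a $\Sigma$-homomorphism that preserves these labels. Isomorphisms must preserve them too. There are no loops, and adjacent elements are joined by exactly one atom. Hence a morphism maps every clique isomorphically onto a clique.

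Let $\mathfrak B=[U,\{U\}]$. It has one hub, and one probe for each stamp.

**Lemma 4.** *Let $\mathfrak X$ and $\mathfrak Y$ be structures of the form $[S,\mathcal U]$. Every isomorphism $f$ from a clique $X$ of $\mathfrak X$ onto a clique $Y$ of $\mathfrak Y$ extends to a morphism $\mathfrak X\to\mathfrak Y$.*

*Proof.* We make three observations.

(a) *There is a morphism $h:\mathfrak X\to\mathfrak B$.* Embed the skeleton of $\mathfrak X$ into $U$ and map cells accordingly. Send each probe to the probe of the image of its stamp, and all hubs to the hub of $\mathfrak B$.

(b) *There is an embedding $e:\mathfrak B\to\mathfrak Y$ whose image contains $Y$.* Each member of the cover, with its cells, probes, and hub, gives an induced copy of $\mathfrak B$. A probe or hub has all its neighbors in its own copy, which settles the case that $Y$ contains one. Otherwise, replacing cells by their tapes turns $Y$ into a clique of the skeleton, and this lies in a member of the cover.

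(c) *Every isomorphism between cliques of $\mathfrak B$ extends to an automorphism of $\mathfrak B$.* Project a clique to $U$ by replacing cells by their tapes, replacing probes by their stamps, and dropping the hub. The result is a clique whose times can be read off the labels. So the given isomorphism induces an isomorphism between the projections. Extend this to an automorphism of $U$. The induced automorphism of $\mathfrak B$ is as required.

By (c), there is an automorphism $g$ of $\mathfrak B$ with $g(h(x))=e^{-1}(f(x))$ for all $x\in X$. Then $e\circ g\circ h$ extends $f$. ∎

We next build a structure of this form that runs the computation.

**Lemma 5.** *If the machine does not halt on $u$, then some $\mathfrak A=[S,\mathcal U]$ expands to a model of $\mathcal O$ and $\mathcal D_u\setminus\{\mathsf{Neg}(b)\}$ in which $c$ is a track and $a$ is a cell at position $0$.*

*Proof.* Take disjoint copies $U_0,U_1,\dots$ of $U$, and choose a stamp $v_n$ of time $n$ in $U_n$. Add a new tape $r_0$ and a new track $c$. Put
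$$T_0=\{r_0\},\qquad T_{n+1}=\{r\mid r\text{ is a tape of $U_n$ adjacent to }v_n\}.$$
These sets are non-empty and pairwise disjoint. For every $n$, join $v_n$ to $c$. Also join every $r\in T_n$ to $v_n$ and to $c$, with $t(r,c)=n$. Call the result $S_0$. By construction,
$$\text{if $r\in T_n$ is adjacent to $v_m$, then } m\in\{n-1,n\}.\tag{$*$}$$
Every triangle containing $c$ has the form $\{r,v_m,c\}$ with $r\in T_n$, and it satisfies $(\triangle)$ by $(*)$. Every other triangle lies in some $U_n$, since the tracks of $U_n$ have received no new neighbors. So $S_0$ is a skeleton.

For each triangle $X$ of $S_0$ containing $c$, glue a new copy $U_X$ of $U$ to $S_0$ along $X$. Let $S$ be the resulting skeleton. No edges between vertices of $S_0$ are added, so $(*)$ remains true. A clique of $S_0$ that lies in no $U_n$ is contained in one of the triangles $X$. Hence the $U_n$ and $U_X$ form a cover $\mathcal U$ of $S$.

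Let $\mathfrak A=[S,\mathcal U]$. Let $y_n$ be the hub introduced for $U_n$, and $w_n$ the probe of $v_n$ introduced for $U_n$. Interpret the constant $c$ by the track $c$, and $a_j$ by $(r_0,j)$. With $n$ ranging over $\mathbb N$ and congruences taken modulo 2, put

$$\begin{aligned}
\mathsf{Ready}^i&=\{(r,0)\mid r\in T_n,\ n\equiv i\},\\
\mathsf{Write}^i_\gamma&=\{(r,j)\mid r\in T_n,\ n\equiv i,\ \gamma=s_n(j)\},\\
\mathsf{Read}^i_{\alpha\beta}&=\{(r,j)\mid r\in T_{n+1},\ n\equiv i,\ \alpha=s_n(j-2),\ \beta=s_n(j-1)\},\\
\mathsf{Track}^i&=\{z\mid z\text{ is a track adjacent to some $v_n$ with }n\equiv i\},\\
\mathsf{Probe}^i&=\{w_n\mid n\equiv i\},\qquad\mathsf{Hub}^i=\{y_n\mid n\equiv i\},\\
\mathsf{Blank}&=\{(r_0,j)\mid j\ge k\},\qquad\mathsf{Neg}=\emptyset.
\end{aligned}$$

The required database atoms, CIs (1)–(4), and (8) hold by construction. CIs (7) hold because the $T_n$ are disjoint and the machine does not halt.

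An element satisfying the left side of (5) is a cell $(r,0)$ with a hub $y_n$ such that $n\equiv i$. Thus $r\in U_n$. Moreover, $r$ is adjacent to some $v_m$, and the only such tapes of $U_n$ are those in $T_{n+1}$. So the right side holds.

For (6), suppose $(r,j)$ satisfies $\mathsf{Read}^i_{\alpha\beta}$, where $r\in T_{n+1}$ and $n\equiv i$. Suppose it has a $\mathsf{sym}^i_\gamma$-edge to some $z\in\mathsf{Track}^i$. Then $t(r,z)\equiv n$, and $z$ is adjacent to some $v_m$ with $m\equiv n$. Since $t(r,c)=n+1$, we have $z\neq c$. There are two cases.

- If $z$ lies in some $U_p$, then so do its neighbors $r$ and $v_m$. Hence $m=p=n$.
- If $z$ lies in some $U_X\setminus X$, then $r,v_m\in X$. So $r$ and $v_m$ are adjacent, and $(*)$ gives $m\in\{n,n+1\}$. By parity, $m=n$.

In both cases, $r,v_n,z$ form a triangle. By $(\triangle)$ and parity, $t(r,z)=n$. Therefore $\gamma=s_n(j)$ and $F(\alpha,\beta,\gamma)=s_{n+1}(j)$. The only $\mathsf{next}$-successor of $(r,j)$ is $(r,j+1)$, so the right side of (6) holds. ∎

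The structure $\mathfrak B$ also expands to a model of $\mathcal O$. Interpret $c$ by its hub and $b$ by any cell at position $0$. Let $\mathsf{Neg}$ consist of all stamps, probes, and cells at position $0$, and leave the other concept names empty. It remains to combine the two models, although $c$ is a track in one and a hub in the other.

**Lemma 6.** *If the machine does not halt on $u$, then $(\mathcal O^+,\mathcal D_u)$ has a countable model in which $a$ and $b$ satisfy the same $\mathrm{CGN}_\infty(\Sigma^+)$-formulas.*

*Proof.* We assemble a structure $\mathfrak M$ from *pieces*. Start with the expanded structures $\mathfrak A$ and $\mathfrak B$, and identify their interpretations of $c$. Then perform $\omega$ rounds of the following steps.

- Identify each track that belongs to only one piece with the hub of a new copy of $\mathfrak B$.
- Identify each hub that belongs to only one piece with a track of a new copy of $\mathfrak B$.

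The new copies contribute no instances of concept names. Call the identified elements *joints*. Each joint is a track in one piece and a hub in exactly one other, and the pieces form a tree. No two joints are adjacent, so every clique lies in a piece.

The structure $\mathfrak M$ is a model of $(\mathcal O,\mathcal D_u)$. No role edge leaves a joint, and the only concept names true at joints are $\mathsf{Hub}^i$ and $\mathsf{Track}^i$. On left sides of CIs, these occur only in (5) and (6). In each of these, the other conjunct holds only at cells of $\mathfrak A$, where nothing has changed.

Let $\mathcal H$ be the set of $\Sigma$-endomorphisms of $\mathfrak M$ whose restriction to each piece is a morphism into some piece.

*Claim.* Every morphism between two pieces extends to a member of $\mathcal H$.

*Proof of the Claim.* We extend it along the tree of pieces. Suppose $h$ is defined on a piece with a joint $z$, but not yet on the other piece $\mathfrak X$ at $z$. Let $\mathfrak Y$ be the piece in which $h(z)$ has the same kind, track or hub, as $z$ has in $\mathfrak X$. By Lemma 4, $z\mapsto h(z)$ extends to a morphism $\mathfrak X\to\mathfrak Y$. This proves the Claim.

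Now let $h\in\mathcal H$ and let $X$ be a clique. Then $h$ maps $X$ isomorphically onto a clique of some piece. By Lemma 4 and the Claim, the inverse of this isomorphism extends to a member of $\mathcal H$. So $\mathcal H$ satisfies the hypothesis of Lemma 1. Since $a$ and $b$ are both cells at position $0$, some member of $\mathcal H$ maps $a$ to $b$.

Finally, interpret $\mathsf{tri}(x,y,z)$ by
$$\bigvee_{R_1,R_2,R_3\in\Sigma}R_1(x,y)\wedge R_2(x,z)\wedge R_3(y,z).\tag{10}$$
This satisfies (9), creates no new adjacent pairs, and is preserved by all $\Sigma$-homomorphisms. Thus Lemma 1 applies over $\Sigma^+$. ∎

By Lemmas 3 and 6, in either part of Theorem 1 the examples are strongly separable iff the machine halts on $u$. Together with Lemma 2, this proves the theorem.

**Corollary 1.** *For $\mathcal O^+$, $\Sigma^+$, and $\mathcal L_S\in\{\mathrm{GF},\mathrm{UNF},\mathrm{GNF}\}$, no computable function of the database size bounds the size of a smallest strongly separating formula on separable inputs.*

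*Proof.* Whether a given formula separates reduces to GNF-satisfiability. A computable bound would therefore give a decision procedure. ∎

## 5 Interpolants and Explicit Definitions

An *$\mathcal L$-interpolant* for sentences $\varphi,\varphi'$ is an $\mathcal L$-sentence $\chi$ with $\varphi\models\chi\models\varphi'$ whose relation symbols and constants all occur in both $\varphi$ and $\varphi'$. An *explicit $\mathcal L(\Sigma)$-definition* of a unary symbol $J$ under $\varphi$ is an $\mathcal L(\Sigma)$-formula $\chi(x)$ with $\varphi\models\forall x(J(x)\leftrightarrow\chi(x))$.

**Theorem 2.** *Let $\mathcal L\le\mathrm{CGN}_\infty$ contain $\mathrm{GF}^3$ with constants or $\mathrm{UNF}^3$ with constants.*

1. *The existence of $\mathcal L$-interpolants for $\mathcal L$-sentences is undecidable. This holds even for valid implications with a fixed conclusion and one non-shared constant on each side.*
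2. *The existence of explicit $\mathcal L$-definitions over a given signature under $\mathcal L$-sentences with two constants is undecidable. This holds even if an explicit FO-definition over that signature exists.*

*Proof.* We treat UNF$^3$. For GF$^3$, use $\mathcal O^+$ and $\Sigma^+$ throughout and interpret $\mathsf{tri}$ by (10).

Let $C_u$ be the concept that describes the labeled path $a_0,\dots,a_k$ of $\mathcal D_u$ by nested existential restrictions. Obtain $\mathcal O'$ from $\mathcal O$ by priming all concept names and replacing $c$ with a new constant $d$. Put
$$\varphi_u=\bigwedge\mathcal O\wedge\exists x\,C_u(x),\qquad\psi=\bigwedge\mathcal O'\wedge(\exists\mathsf{stamp}.\top\sqsubseteq\mathsf{Neg}').$$
The shared symbols are exactly those in $\Sigma$.

The proofs of Lemmas 2 and 3 use only the labeled path at the positive example and only $\mathsf{Neg}$ at the negative one. Both $\theta_*$ and $\theta_0$ imply $\exists\mathsf{stamp}.\top$. Hence
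$$\varphi_u\models\exists x\,\theta_*(x)\models\neg\psi$$
for every $u$. If the machine halts on $u$, then $\exists x\,\theta_0(x)$ is an $\mathcal L$-interpolant for $\varphi_u,\neg\psi$.

If it does not halt, then $\mathfrak A$ expands to a model of $\varphi_u$, and $\mathfrak B$ to a model of $\psi$. By Lemma 4, the morphisms between $\mathfrak A$ and $\mathfrak B$, in both directions, satisfy the hypothesis of Lemma 1. So $a$ in $\mathfrak A$ and $b$ in $\mathfrak B$ agree on all $\mathcal L(\Sigma)$-formulas, including sentences. There is thus no interpolant.

For Point 2, take a new symbol $J$ and the sentence
$$(\varphi_u\wedge\forall x\,J(x))\vee(\psi\wedge\forall x\,\neg J(x)).$$
Under it, $J$ is defined by the FO-sentence $\exists x\,\theta_*(x)$. If the machine halts, $J$ is also defined by $\exists x\,\theta_0(x)$. Otherwise, make $J$ true everywhere in $\mathfrak A$ and nowhere in $\mathfrak B$. An explicit $\mathcal L(\Sigma)$-definition would then distinguish $a$ from $b$. ∎

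## 6 Strong Separability: Decidable Cases

The formulas of Lemma 3 keep one variable on a track while two others walk along a tape. We now show that decidability returns without the third variable, even for GNF-ontologies.

**Theorem 3.** *Let $\mathcal L_S\in\{\mathcal{ALC},\mathcal{ALCI},\mathrm{UNF}^2,\mathrm{GF}^2\}$. Then strong $(\mathrm{GNF},\mathcal L_S)$-separability with hidden constants is decidable. For every fixed ontology and signature, it is in coNP.*

In this section, $\mathcal K=(\mathcal O,\mathcal D)$ and $\Sigma$ are arbitrary inputs. As in [13], it suffices to treat one positive example $a$ and one negative example $b$: separating formulas for all pairs combine to $\bigvee_{a\in P}\bigwedge_{b\in N}\theta_{a,b}$. We work with sets of types realized by bisimilar elements, following [13, 3, 15].

Up to equivalence, the $\mathcal L_S(\Sigma)$-formulas with one free variable are generated from a finite set $\Pi$ of *node tests* by Boolean connectives and the operators $\exists y(\lambda(x,y)\wedge\theta(y))$. Here $\lambda$ ranges over a finite set $\Lambda$ of *edge tests*. For UNF$^2$ and GF$^2$, the global operator $\exists y\,\theta(y)$ is also available. The tests are as follows.

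- For $\mathcal{ALC}$, the node tests are the atoms $A(x)$ and the edge tests are the atoms $R(x,y)$. For $\mathcal{ALCI}$, add $R(y,x)$.
- For UNF$^2$, the node tests are the atoms $R(x,\dots,x)$. The edge tests are the non-empty conjunctions of relational atoms that each contain both $x$ and $y$.
- For GF$^2$, the node tests are the same. The edge tests are the complete atomic types of $x,y$ that include $x\ne y$ and a positive relational atom containing both variables.

A *template* is a finite set $Q$ with sets $\Pi_q\subseteq\Pi$ for $q\in Q$ and relations $E_\lambda\subseteq Q\times Q$ for $\lambda\in\Lambda$. A *$Q$-coloring* of a structure is a map $\mu$ into $Q$ such that each element $e$ satisfies exactly the node tests in $\Pi_{\mu(e)}$ and, for all $\lambda$,
$$\{\mu(e')\mid\lambda(e,e')\}=\{q\mid(\mu(e),q)\in E_\lambda\}.$$
For UNF$^2$ and GF$^2$, we also require $\mu$ to be surjective. By induction on formulas, elements of the same color in two $Q$-colored structures satisfy the same $\mathcal L_S(\Sigma)$-formulas. Using new unary symbols $A_q$, one can write a GNF-ontology $\mathcal O_Q$ which says that the $A_q$ are the classes of a $Q$-coloring.

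**Lemma 7.** *From $\mathcal O$ and $\Sigma$, one can compute a number $M$ such that the following are equivalent for all $\mathcal D,a,b$.*

1. *$(\mathcal K,\{a\},\{b\})$ is not strongly $\mathcal L_S(\Sigma)$-separable.*
2. *There are a template $Q$ with $|Q|\le M$ and a color $q\in Q$ such that both $(\mathcal O\cup\mathcal O_Q,\mathcal D\cup\{A_q(a)\})$ and $(\mathcal O\cup\mathcal O_Q,\mathcal D\cup\{A_q(b)\})$ are satisfiable.*

*Proof.* Point 2 implies Point 1 by the observation above. Assume Point 1. By the usual compactness argument, there are $\omega$-saturated models $\mathfrak A_1,\mathfrak A_2$ of $\mathcal K$ such that $a^{\mathfrak A_1}$ and $b^{\mathfrak A_2}$ satisfy the same $\mathcal L_S(\Sigma)$-formulas. Let $\approx$ denote agreement on these formulas, for elements of either model. By saturation, if $e\approx f$ and $\lambda(e,e')$, then $\lambda(f,f')$ for some $f'\approx e'$. For UNF$^2$ and GF$^2$, every $\approx$-class meets both models.

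*Types and colors.* Working from the inside out, replace each subformula $\alpha(\vec x)\wedge\neg\varphi$ of $\mathcal O$ by an atom $R(\vec x)$ with a new, possibly nullary symbol $R$, and add the axiom
$$\forall\vec x\,\bigl(R(\vec x)\leftrightarrow\alpha(\vec x)\wedge\neg\varphi\bigr).\tag{11}$$
The resulting ontology $\mathcal O^\sharp$ entails $\mathcal O$. It consists of existential positive sentences and of axioms (11) with $\varphi$ existential positive. Expand both models to models of $\mathcal O^\sharp$. Let $k$ bound the number of variables in the prenex forms of these existential positive formulas. Substructures and isomorphisms below refer to $\Sigma$ and to the relation symbols and constants of $\mathcal O^\sharp$.

Let $C_i$ be the set of values in $\mathfrak A_i$ of the constants of $\mathcal O$. The *type* of $e\in\mathfrak A_i$ consists of $i$ and the set of isomorphism types of the substructures induced by $C_i\cup\{e\}\cup Y$, with $e$ distinguished and $|Y|\le k$. An element of $C_i$ shares its type with no other element. The number of types has a bound $m$ computable from $\mathcal O$ and $\Sigma$. Put $M=2^m$.

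Let $\mu(e)$ be the set of types of the elements $f\approx e$, and let $Q$ be the range of $\mu$. The color $\mu(e)$ determines the node tests true at $e$, which defines $\Pi_{\mu(e)}$. Let $E_\lambda$ consist of the pairs $(\mu(e),\mu(e'))$ such that $\lambda(e,e')$ holds in one of the two models.

*Extending the models.* We extend $\mathfrak A_i$ to a structure $\mathfrak A_i^*$ consisting of a tree of copies of $\mathfrak A_i$. For each copy, each of its elements $e\notin C_i$, and each $f\in\mathfrak A_i$ with the same type and color as $e$, attach a child copy. Identify $f$ in the child with $e$, and identify the two copies of $C_i$. Relations are the unions of those in the copies. Elements inherit their types and colors from $\mathfrak A_i$.

The copies containing a given element form a connected subtree, and neighboring copies agree on their intersection. Hence every copy is an induced substructure of $\mathfrak A_i^*$.

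*Claim.* For every copy $\mathfrak P$ and every set $Y$ of at most $k$ elements, there is a homomorphism from the substructure induced by $C_i\cup Y$ into $\mathfrak P$ that fixes all elements already in $\mathfrak P$.

*Proof of the Claim.* Choose a finite subtree that contains $\mathfrak P$ and covers $Y$. Every atom over $C_i\cup Y$ holds in a copy from this subtree. Consider a leaf $\mathfrak P'\neq\mathfrak P$, and let $C_i\cup\{e\}$ be its intersection with its neighbor. Since $e$ has the same type in both copies, the substructure on $C_i\cup\{e\}\cup(Y\cap\mathfrak P')$ embeds into the neighbor by a map that fixes $C_i\cup\{e\}$. Extend this map by the identity on the rest of $Y$. This gives a homomorphism that moves $Y$ into a smaller subtree and fixes the elements in $\mathfrak P$. Repeating the step proves the Claim.

By the Claim, each existential positive formula under consideration has the same truth value in $\mathfrak P$ and in $\mathfrak A_i^*$ on tuples from $\mathfrak P$. Every tuple that satisfies $R$ or $\alpha$ in (11) lies in one copy. Thus $\mathfrak A_i^*\models\mathcal O^\sharp$. The database holds in the root copy, so $\mathfrak A_i^*\models\mathcal K$.

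*The coloring.* It remains to show that $\mu$ is a $Q$-coloring of $\mathfrak A_i^*$. The condition on node tests is inherited, as is surjectivity where it is required. If $\lambda(e,e')$ holds, then it holds in some copy, so $(\mu(e),\mu(e'))\in E_\lambda$.

Conversely, let $e\in\mathfrak A_i^*$, and let $(\mu(e),q)\in E_\lambda$ be witnessed by $\lambda(g,g')$ in one of the original models. The type of $e$ belongs to $\mu(e)=\mu(g)$. So some $f\approx g$ has that type. It lies in $\mathfrak A_i$, has color $\mu(e)$, and has a $\lambda$-successor of color $q$. If $e\in C_i$, then $f=e$. Otherwise, a copy of $\mathfrak A_i$ was attached by identifying $f$ with $e$. In both cases $e$ has a $\lambda$-successor of color $q$.

Since $a^{\mathfrak A_1}$ and $b^{\mathfrak A_2}$ have the same color, Point 2 follows. ∎

Lemma 7 reduces separability to finitely many GNF-satisfiability tests, which proves decidability. For fixed $\mathcal O$ and $\Sigma$, only finitely many ontologies occur in these tests. Satisfiability of a database with a fixed GNF-ontology is in NP [5], where we first guess which constants coincide. Hence non-separability is in NP. This proves Theorem 3.

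If all symbols in $\Sigma$ have arity at most two, every $\mathrm{GF}(\Sigma)$-formula with one free variable can be written in GF$^2$. So the ternary symbol in Point 2 of Theorem 1 cannot be avoided.

## 7 Conclusion

We have shown that the decidability of strong separability and interpolant existence in GF and GNF does not survive hidden constants. For separability, one constant in a fixed ontology suffices. Under GNF-ontologies with constants and for $k\geq2$, strong separability of individuals in GF$^k$ or UNF$^k$ is decidable exactly when $k=2$.

Several questions remain. We have not determined the exact combined complexity in Theorem 3. Our interpolation instances have a non-shared constant on each side, and we leave open what happens when only one side has such constants. Finally, our ontology uses universal restrictions, so it does not settle separation by GNF-formulas under $\mathcal{EL}$-ontologies with nominals and disjointness axioms.
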